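# CERTIFYING THE ACCURACY OF CROSS-VALIDATION VIA RANDOMIZED CHOICES, FOR GENERAL LINEAR SMOOTHERS AND A KNOWN ERROR LAW

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of cross-validation would like to know how much better the best smoothing parameter would have been for the data in hand. Girard (2010) proposed to find this out by repeatedly minimizing a randomized criterion, and justified the proposal asymptotically for kernel estimates of a smooth curve.

We show that a modified randomization has a finite-sample guarantee for every mean vector and every compact family of linear smoothers. The errors may have any known centered law with finite covariance. The method gives a simultaneous confidence band for the excess loss of all the fits. This yields a bound on the regret of any selector and a confidence set for the loss-optimal parameter.

For Gaussian errors we prove three further results. For symmetric smoothers, the randomized bound lies with high probability between two rescaled versions of the true error of Mallows' criterion, with scale factors depending only on the probability levels. For all linear smoothers, we determine exactly which members of a two-parameter class of randomizations bound the expected regret, and the best constant at the threshold. For ordered smoothers, the fits in the confidence set obey an oracle inequality with no logarithmic factor.

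*Key words:* $C_L$ criterion, Confidence set, Cross-validation, Exchangeability, Gaussian width, Randomized trace, Regret, Smoothing spline.

## 1. Introduction

Cross-validation (CV), generalized cross-validation (GCV) and the $C_L$ criterion of Mallows (1973) return a smoothing parameter without saying how reliable it is. The omission matters, because these selectors converge slowly even in the most regular problems (Härdle, Hall and Marron 1988).

Nychka (1991) addressed the question with a parametric bootstrap. Girard (2010) observed that the error introduced by a randomized trace resembles the intrinsic error of the criterion. For one-dimensional kernel regression, he proved that repeated randomized choices yield consistent estimates of the asymptotic accuracy of the selector. He also argued heuristically that the method should extend to general splines, vector parameters and images.

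His argument linearizes the criterion around a well-separated minimum. An accuracy statement is most needed, however, when the criterion is flat, has several minima, or involves many parameters. This paper gives a method that is valid in all these cases.

### 1.1. Background and general definitions

We observe $y=m+\varepsilon\in\mathbb R^n$, where $m$ is arbitrary. The vector $\varepsilon$ has mean zero, covariance $\Sigma$, and a known law. Its coordinates may be dependent and non-Gaussian.

Let $H$ be a compact metric space and let $h\mapsto A_h$ be a continuous family of $n\times n$ matrices. Finite families are included. Let $U$ be positive semidefinite and write $\langle x,x'\rangle_U=x^TUx'$. A diagonal $U$ with localized weights corresponds to local cross-validation. The loss, the risk and the criterion are

$$\Delta(h)=\|A_hy-m\|_U^2,\qquad M(h)=E\Delta(h),\qquad \mathrm{CL}(h)=\|(I-A_h)y\|_U^2+2\,\mathrm{tr}(UA_h\Sigma).$$

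Their minimizers are denoted by $\hat h_0$, $h_0$ and $\hat h$. For a continuous function $G$ on $H$, put $G^\circ=G-\min G$. Thus $\Delta^\circ(\hat h)$ is the *regret* of the $C_L$ choice.

For $\mu,z\in\mathbb R^n$, define two functions of $h$:

$$\begin{aligned}
e(\mu,z)&=2\langle z,A_h(\mu+z)\rangle_U-2\,\mathrm{tr}(UA_h\Sigma),\\
r(\mu,z)&=\|(I-A_h)(\mu+z)\|_U^2-\|(I-A_h)\mu\|_U^2-t_h,
\end{aligned}\tag{1.1}$$

where $t_h=\mathrm{tr}\big((I-A_h)^TU(I-A_h)\Sigma\big)$. Write $e=e(m,\varepsilon)$ and $r=r(m,\varepsilon)$. Expanding the squares gives, up to terms that do not depend on $h$,

$$\Delta=\mathrm{CL}+e,\qquad \mathrm{CL}=M+r.\tag{1.2}$$

We measure the effect of a perturbation $x$ on a function $G$ by

$$\begin{aligned}
D_G(x)&=2\min G-\min(G+x)-\min(G-x)\\
&=\max_{h,g}\,[x(h)-x(g)-G^\circ(h)-G^\circ(g)].
\end{aligned}\tag{1.3}$$

The functional $D_G$ is convex, even and nonnegative, and $D_G(0)=0$. It is unchanged when constants are added to $G$ or $x$. The true error of the criterion, at scale $\lambda>0$, is

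$$\delta_\lambda=\max\{D_{\mathrm{CL}}(\lambda e),\,D_{\mathrm{CL}}(\lambda r)\}.$$

By (1.2) and (1.3), this is the smallest number such that, for both $G=\Delta$ and $G=M$,

$$\big|[G(h)-G(g)]-[\mathrm{CL}(h)-\mathrm{CL}(g)]\big|\le\frac{\mathrm{CL}^\circ(h)+\mathrm{CL}^\circ(g)+\delta_\lambda}{\lambda}\quad\text{for all }h,g.$$

Suppose $\lambda\ge1$. Taking for $g$ first a minimizer of $G$, and then $\hat h$, we obtain

$$|G^\circ(h)-\mathrm{CL}^\circ(h)|\le\frac{\mathrm{CL}^\circ(h)+\delta_\lambda}{\lambda}\quad\text{for all }h.\tag{1.4}$$

For $G=\Delta$, this remains true with $D_{\mathrm{CL}}(\lambda e)$ in place of $\delta_\lambda$. In particular the regret is at most $\delta_1$.

### 1.2. Outline of results and structure of the article

Simulate independent copies $w_1,\dots,w_B,w'_1,\dots,w'_B$ of $\varepsilon$, independently of the data, and set

$$e_{jk}=e(y-w'_k,\,w_j),\qquad r_{jk}=r(y-w'_k,\,w_j).$$

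The randomized bound at scale $s$ is

$$\hat\delta_s=\max_{j,k}\,\max\{D_{\mathrm{CL}}(s\,e_{jk}),\,D_{\mathrm{CL}}(s\,r_{jk})\}.\tag{1.5}$$

It is computed by minimizing randomized versions of CL. Our main result (Section 2) is that, with no assumption beyond those of Section 1.1,

$$P(\delta_\lambda\le\hat\delta_{\lambda+2})\ge1-\frac2{B+1}.$$

For example, with $B=19$, the regret is at most $\hat\delta_3$ with probability at least 90%.

Sections 3 to 5 assume Gaussian errors. Section 3 proves a converse bound when the matrices $UA_h$ are symmetric. Section 4 finds the exact amount of randomization needed to bound the expected regret. It also shows that randomizing the trace term alone can fail completely. Section 5 evaluates the size of the bound for spectral smoothers and projections. Section 6 treats an unknown noise level and gives a refinement for differentiable families.

### 1.3. The underlying idea

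Up to a constant, $\mathrm{CL}+e(\mu,w)$ is Girard's augmented randomized criterion with pilot estimate $\mu$. If CL is quadratic and $x$ is linear in $h$, then $D_{\mathrm{CL}}(x)$ is twice the increase of CL at the perturbed minimizer. That increase is the statistic in his Theorem 7.2.

Two obstacles stand in the way of a finite-sample result. First, no pilot is close to $m$ for every $m$. But the functions (1.1) are affine in $\mu$, so a convex measure of their size is convex in $\mu$. We therefore need only one pilot on the correct side of a hyperplane through $m$. One of the vectors $y-w'_k$ is very likely to lie there.

Second, we perturb CL, which already contains the error that we want to measure. A convexity inequality shows that raising the scale from $\lambda$ to $\lambda+2$ pays for this dependence, whatever the shape of the risk.

### 1.4. Comparison with earlier methodologies

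The closest finite-sample work known to us is that of Rohde and Dümbgen (2013). They construct confidence sets for the risk-optimal model among coordinate projections in Gaussian noise. For nested models, their guarantee on the excess risk is of order $\sigma\sqrt{M(h_0)\log n}+\sigma^2\log n$. Our sets cover both $h_0$ and $\hat h_0$, for general smoothers and error laws. At a fixed confidence level, Theorem 5.2 removes both logarithms.

Trippe, Deshpande and Broderick (2022) compare the realized losses of two estimates, with approximate coverage for general affine ones. Lei (2020) gives asymptotic confidence sets for sample-splitting cross-validation. Bellec and Zhang (2021) estimate the mean squared error of Stein's unbiased risk estimate. Wainwright (2025) bounds the error of one penalized fit by refitting.

We borrow several ideas. Ranking an observed statistic among simulated ones goes back to Barnard (1963), and subtracting simulated noise from the data is the basis of the repro samples of Xie and Wang (2022). Bounds on excess risk by localized random perturbations are standard for independent samples (Koltchinskii 2006; Liang, Rakhlin and Sridharan 2015). The conditioning arguments of Sections 4 and 5 are forms of Gaussian decoupling (de la Peña and Giné 1999). The criterion of Section 4 is related to the coupled bootstrap of Oliveira, Lei and Tibshirani (2021).

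## 2. Statement of results for arbitrary linear smoothers

**Theorem 2.1.** *In the setting of Section 1.1, for every $m\in\mathbb R^n$, $B\ge1$ and $\lambda>0$,*

$$P(\delta_\lambda\le\hat\delta_{\lambda+2})\ge1-\frac2{B+1}.$$

*Consequently, each of the following statements holds with at least this probability.*

*(i) Simultaneously for all $h$, $\ \Delta(h)-\Delta(\hat h_0)\le2\,\mathrm{CL}^\circ(h)+\hat\delta_3$.*

*(ii) Simultaneously for all $h$, and for both $G=\Delta$ and $G=M$,*

$$\tfrac12\big(\mathrm{CL}^\circ(h)-\hat\delta_4\big)\le G^\circ(h)\le\tfrac12\big(3\,\mathrm{CL}^\circ(h)+\hat\delta_4\big).$$

*In particular, the set $\hat H=\{h:\mathrm{CL}^\circ(h)\le\hat\delta_4\}$ then contains every minimizer of $\Delta$ and of $M$. Each of its members has excess loss at most $2\hat\delta_4$.*

Since the bounds are simultaneous, they apply to the CV choice, the GCV choice, or a choice made by eye. They also apply to the smoothest fit in $\hat H$, which is thus a parsimonious choice with a certified cost.

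The proof rests on two lemmas, one for each obstacle in Section 1.3.

**Lemma 2.2.** *Let $\psi(\mu,z)$ be real-valued, measurable, and convex in $\mu$. With probability at least $1-2/(B+1)$,*

$$\psi(m,\varepsilon)\le\max_j\psi(m,w_j)\le\max_{j,k}\psi(y-w'_k,w_j).$$

*Proof:* The variables $\psi(m,\varepsilon),\psi(m,w_1),\dots,\psi(m,w_B)$ are exchangeable. So the first inequality fails with probability at most $1/(B+1)$.

Now condition on $w_1,\dots,w_B$. Let $J$ attain the middle maximum, and let $g$ be a subgradient of $\psi(\cdot,w_J)$ at $m$. Then

$$\psi(y-w'_k,w_J)\ge\psi(m,w_J)+g^T(\varepsilon-w'_k).$$

The second inequality can fail only if $g^T\varepsilon<g^Tw'_k$ for every $k$. By exchangeability, this has conditional probability at most $1/(B+1)$. ■

**Lemma 2.3.** *Let $G,u,x,x'$ be continuous functions on $H$, and let $\gamma\ge1$. Then*

$$\begin{aligned}
\gamma\big[D_{G+u}((\gamma+1)x')&-D_{G+u}((\gamma-1)x)\big]\\
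&\ge(\gamma+1)D_G(\gamma x')-(\gamma-1)D_G(\gamma x)-2D_G(\gamma u).
\end{aligned}\tag{2.1}$$

*Moreover,*

$$D_{G+u}(x)\le\tfrac12D_G(2x)+D_G(2u).\tag{2.2}$$

*Proof:* Put $F(x)=\max(x-G^\circ)$. This functional is convex and $F(0)=0$. We have

$$D_G(x)=F(x)+F(-x),\qquad D_{G+u}(x)=F(x-u)+F(-x-u)-2F(-u).$$

For either choice of sign, convexity gives

$$\begin{aligned}
\gamma F(\pm(\gamma-1)x-u)&\le(\gamma-1)F(\pm\gamma x)+F(-\gamma u),\\
\gamma F(\pm(\gamma+1)x'-u)&\ge(\gamma+1)F(\pm\gamma x')-F(\gamma u).
\end{aligned}$$

Sum each line over the two signs, and subtract the first sum from the second. This gives (2.1).

For (2.2), use $2F(\pm x-u)\le F(\pm2x)+F(-2u)$ and $-2F(-u)\le2F(u)\le F(2u)$. ■

*Proof of Theorem 2.1:* Let $\gamma=\lambda+1$ and

$$\psi(\mu,z)=\max\{D_M(\gamma e(\mu,z)),\,D_M(\gamma r(\mu,z))\}.\tag{2.3}$$

Here $M$ is the risk at the true mean and does not vary with $\mu$. The functions (1.1) are affine in $\mu$, so $\psi$ is convex in $\mu$. On the event of Lemma 2.2, one of the simulated functions $x'\in\{e_{jk},r_{jk}\}$ satisfies

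$$D_M(\gamma x')\ge\max\{D_M(\gamma e),D_M(\gamma r)\}.$$

Apply (2.1) with $G=M$, $u=r$, and $x=e$ or $x=r$. The right side is nonnegative, and $D_{M+r}=D_{\mathrm{CL}}$ by (1.2). Hence

$$\delta_\lambda\le D_{\mathrm{CL}}((\lambda+2)x')\le\hat\delta_{\lambda+2}.$$

Statements (i) and (ii) follow from (1.4) with $\lambda=1$ and $\lambda=2$. ■

## 3. A converse bound for symmetric smoothers

A valid bound could still be uselessly large. We show that $\hat\delta_s$ exceeds the true error by no more than a change of scale.

In this section $\varepsilon$ is Gaussian and every $UA_h$ is symmetric. With $U=I$, this covers projections, smoothing splines, ridge regression, and least squares with any number of quadratic penalties. From now on, $C$ denotes an absolute constant that may change from line to line.

**Lemma 3.1.** *Each $e_{jk}$ is a linear combination of five random functions, each distributed as $e$. The coefficients are deterministic and their absolute values sum to at most $4$. The same holds for $r_{jk}$ and $r$.*

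*Proof:* Put $w=w_j$, $z'=(\varepsilon-w'_k)/\sqrt2$ and $z_\pm=(w\pm z')/\sqrt2$. Each of these vectors is distributed as $\varepsilon$. Let $q_e(z)=\frac12[e(m,z)+e(m,-z)]$, and define $q_r$ in the same way. By polarization, using the symmetry of $UA_h$ in the first line,

$$\begin{aligned}
e_{jk}-e(m,w)&=2\sqrt2\,\langle w,A_hz'\rangle_U=[q_e(z_+)-q_e(z_-)]/\sqrt2,\\
r_{jk}-r(m,w)&=2\sqrt2\,\langle(I-A_h)w,(I-A_h)z'\rangle_U=\sqrt2\,[q_r(z_+)-q_r(z_-)].
\end{aligned}$$

The two sums of absolute coefficients are $1+\sqrt2$ and $1+2\sqrt2$. ■

We shall use Theorem 8 of Carbery and Wright (2001) in the following form. Let $Z$ be a seminorm of a vector-valued polynomial of degree at most two in a Gaussian vector. If $Z$ is not almost surely zero, then for $p\ge1$ and $a>0$,

$$P(Z\le a)\le Cp\,\big(a/\|Z\|_{L^p}\big)^{1/2}.\tag{3.1}$$

**Theorem 3.2.** *Assume that $\varepsilon$ is Gaussian and that every $UA_h$ is symmetric. Let $s\ge1$, $0<\beta\le1/2$ and $K=C\beta^{-2}\log^2(2B^2/\beta)$. Then, for every $m$,*

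$$P(\hat\delta_s\le\delta_{Ks})\ge1-2\beta.$$

*Hence, for $s>2$,*

$$P(\delta_{s-2}\le\hat\delta_s\le\delta_{Ks})\ge1-\frac2{B+1}-2\beta.$$

*Proof:* Let $T$ be the maximum of $D_M(2sx)$ over the $2B^2$ simulated functions $x$. Choose $t\ge0$ such that $P(T>t)\le\beta\le P(T\ge t)$. Put $K_0=K/3$, which we may take to be at least $1$. We claim that

$$P\big(\max\{D_M(2sK_0e),D_M(2sK_0r)\}\ge t\big)\ge1-\beta.\tag{3.2}$$

This is trivial if $t=0$. If $t>0$, let $\|\cdot\|_*$ be the Minkowski functional of the symmetric convex set $\{x:D_M(2sx)\le t\}$. It is a seminorm. Since $D_M$ is continuous, convex and zero at the origin, $\|x\|_*\ge1$ if and only if $D_M(2sx)\ge t$.

Put $Z=\max\{\|e\|_*,\|r\|_*\}$ and $p=\log(2B^2/\beta)\ge1$. Lemma 3.1 and the inequalities of Markov and Minkowski give

$$\beta\le P(T\ge t)\le2B^2\,(4\|Z\|_{L^p})^p.$$

Thus $\|Z\|_{L^p}\ge1/11$. By (3.1), $P(Z\le1/K_0)\le\beta$ when the constant in $K$ is large enough. This proves (3.2).

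Suppose that $T\le t$ and that the event in (3.2) occurs. Let $x'\in\{e,r\}$ attain the maximum in (3.2). Then $D_M(2sK_0x')$ is at least $D_M(2r)$, and at least $D_M(2sx)$ for every simulated $x$. Inequality (2.1) with $\gamma=2$, $G=M$ and $u=r$ gives

$$D_{\mathrm{CL}}(sx)\le D_{\mathrm{CL}}(3sK_0x')\le\delta_{Ks}.\qquad■$$

The factor $K$ does not depend on $n$, $m$ or the family. Consider any sequence of such problems and any rate $a_n$. The theorem implies that $\delta_\lambda=O_P(a_n)$ for every $\lambda$ if and only if $\hat\delta_s=O_P(a_n)$ for every $s$ and $B$. The same holds with $o_P$. In this sense, the randomized choices reveal whatever rate of accuracy the criterion has.

## 4. How much randomization is needed to bound the risk regret

We turn to the expected regret, or risk regret. Here a single average over randomizations suffices, and the constants can be found exactly.

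Let $\varepsilon$ be Gaussian, with no symmetry assumption on the smoothers. Let $w,w'$ be independent copies of $\varepsilon$. For $a\ge0$ and $b>0$, put $y^*=y+aw$ and

$$\mathrm{RCL}(h)=\|(I-A_h)y^*\|_U^2-a^2t_h+2\,\mathrm{tr}(UA_h\Sigma)+2b\langle w',A_hy^*\rangle_U.$$

Thus $a$ randomizes the residual sum of squares and $b$ randomizes the trace term. We have $E(\mathrm{RCL}\mid y)=\mathrm{CL}$. Define

$$\widehat{\mathrm{RR}}=\min\mathrm{CL}-E(\min\mathrm{RCL}\mid y)\ge0,\qquad\Lambda=\frac1{1+a^2}+\frac1{b^2}.$$

**Theorem 4.1.** *Assume Gaussian errors and $\Lambda\le1$, for example $a=1$ and $b=\sqrt2$. For every family, every $m$ and every selector $\check h$,*

$$E\big[\Delta(\check h)-\Delta(\hat h_0)\big]\le2\,E\big[\mathrm{CL}^\circ(\check h)+\widehat{\mathrm{RR}}\big].$$

*In particular, the risk regret of $\hat h$ is at most $2E\,\widehat{\mathrm{RR}}$.*

*Proof:* Let $w''$ be a further independent copy of $\varepsilon$. Fix a sign and put

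$$z=\frac{\varepsilon+aw}{1+a^2}\pm\frac{w'}b+\sqrt{1-\Lambda}\;w''.$$

Then $z$ is distributed as $\varepsilon$. Gaussian regression on $z$ gives

$$\varepsilon+aw=z+\eta_1,\qquad bw'=\pm z+\eta_2.$$

Here $(\eta_1,\eta_2)$ is centered and independent of $z$, with $E\eta_1\eta_1^T=a^2\Sigma$ and $E\eta_1\eta_2^T=\mp\Sigma$. It follows that

$$E(\mathrm{RCL}(h)\mid z)=\|(I-A_h)(m+z)\|_U^2+2\,\mathrm{tr}(UA_h\Sigma)\pm e(m,z)(h).$$

As a function of $h$, the right side is distributed as $\mathrm{CL}\pm e$. Jensen's inequality gives $E\min\mathrm{RCL}\le E\min(\mathrm{CL}\pm e)$. Summing over the two signs, we obtain $E\,D_{\mathrm{CL}}(e)\le2E\,\widehat{\mathrm{RR}}$.

Finally, $\Delta^\circ\le2\,\mathrm{CL}^\circ+D_{\mathrm{CL}}(e)$ by (1.4) and the sentence following it. ■

To show that this is sharp, we construct smoothers with prescribed errors.

**Lemma 4.2.** *Fix real numbers $\nu_h,\kappa_h,\rho_h$ for $1\le h\le N$. Let $n=N+2$, $H=\{0,\dots,N\}$, $U=I$ and $\varepsilon\sim\mathcal N(0,I)$. There is a sequence of means and of families of symmetric smoothers, with eigenvalues in $(0,1)$, along which*

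$$\begin{aligned}
\mathrm{CL}(h)-\mathrm{CL}(0)&\to\nu_h-\kappa_h\varepsilon_h,\\
\Delta(h)-\Delta(0)&\to\nu_h-(\kappa_h-\rho_h)\varepsilon_h,\\
\mathrm{RCL}(h)-\mathrm{RCL}(0)&\to\nu_h-\kappa_h(\varepsilon+aw)_h+b\rho_h(w')_h,\\
e_{jk}(h)-e_{jk}(0)&\to\rho_h(w_j)_h,
\end{aligned}$$

*almost surely and in $L^2$. The subscript $h$ on a vector denotes its $h$th coordinate.*

*Proof:* Let $f_1,\dots,f_N,g_1,g_2$ be the standard basis. Put $p_h=\alpha_hg_1+\beta_hg_2$, $m=Tg_1$ and $A_h=A_0+\Gamma_h$, where

$$A_0=\tfrac12I+\tfrac14(g_1g_2^T+g_2g_1^T),\qquad\Gamma_h=\frac{p_hf_h^T+f_hp_h^T}T+\frac{c_h}{T^2}\,g_1g_1^T.$$

The eigenvalues lie in $(0,1)$ for large $T$. For fixed $z$, as $T\to\infty$,

$$\Gamma_h(m+z)=\alpha_hf_h+T^{-1}\big(c_hg_1+z_hp_h+(p_h^Tz)f_h\big)+O(T^{-2}).$$

Also $(I-A_0)m=T(g_1/2-g_2/4)$. Therefore

$$\|(I-A_h)(m+z)\|^2-\|(I-A_0)(m+z)\|^2\to\alpha_h^2-c_h-(2\alpha_h-\beta_h/2)z_h,$$

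and $2\langle z',\Gamma_h(m+z)\rangle\to2\alpha_hz'_h$. All differences of traces tend to zero. The remainders are bounded by a constant multiple of $(1+\|z\|^2+\|z'\|^2)/T$.

It remains to solve $2\alpha_h=\rho_h$, $\ 2\alpha_h-\beta_h/2=\kappa_h$ and $\alpha_h^2-c_h=\nu_h$. ■

**Theorem 4.3.** *Consider standard Gaussian errors, $U=I$, and finite families of symmetric smoothers with eigenvalues in $(0,1)$, in arbitrary dimension.*

*(i) If $\Lambda>1$, no finite $c$ makes $E\Delta^\circ(\hat h)\le c\,E\,\widehat{\mathrm{RR}}$ hold for all families and means.*

*(ii) If $\Lambda=1$, the smallest such constant is $c=2$.*

*(iii) For any $s>0$, $B\ge1$ and $\eta>0$, there are a family and a mean such that, with probability at least $1-\eta$,*

$$\max_{j,k}D_{\mathrm{CL}}(s\,e_{jk})=0\qquad\text{and}\qquad\Delta^\circ(\hat h)\ge1/\eta.$$

*Proof:* We work with the limits of Lemma 4.2, always with $\kappa_h\ne0$. The limiting criterion then has almost surely a unique minimizer, so the regret converges almost surely and in $L^1$. Subtracting the values at $h=0$ does not change $E\,\widehat{\mathrm{RR}}$, so this quantity converges too.

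We then let $N\to\infty$ and put $L=\sqrt{2\log N}$. The maximum of $N$ independent standard normal variables is $L+o_P(1)$. Their largest absolute value, divided by $L$, is bounded in $L^2$. Hence the equivalents below also hold in expectation.

(i) Take $\kappa_h=1/(1+a^2)$, $\rho_h=-1/b^2$ and $\nu_h=\sqrt\Lambda\,L$. The limits for CL, RCL and $\Delta$ have standard deviations $\kappa_h<\sqrt\Lambda$, $\sqrt\Lambda$ and $\Lambda$, respectively. So $P(\hat h=0)\to1$ and $E\,\widehat{\mathrm{RR}}=o(L)$, whereas $E\Delta^\circ(\hat h)\sim(\Lambda-\sqrt\Lambda)L$.

(ii) Use two groups of $N$ indices, all with $\kappa_h=\kappa=1-1/b^2$. In the first group take $\rho_h=-1/b^2$ and $\nu_h=0$. In the second take $\rho_h=1/b^2$ and $\nu_h=-\sqrt L$.

With probability tending to one, $\hat h$ lies in the second group. Relative to the values at $h=0$, and up to $o_P(L)$,

$$\min\mathrm{CL}=-\kappa L,\qquad\min\mathrm{RCL}=\min\Delta=-L,\qquad\Delta(\hat h)=-(\kappa-1/b^2)L.$$

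Thus $E\,\widehat{\mathrm{RR}}\sim L/b^2$ and $E\Delta^\circ(\hat h)\sim2L/b^2$. Theorem 4.1 gives the matching upper bound.

(iii) Take $\kappa_h=s^2$, $\rho_h=-1$ and $\nu_h=(s^2+3/4)L$. The limits for $\mathrm{CL}\pm s\,e_{jk}$ have standard deviation $(s^4+s^2)^{1/2}<s^2+1/2$. With probability tending to one, all these criteria, and CL itself, therefore have their unique minimum at $h=0$. This makes every $D_{\mathrm{CL}}(s\,e_{jk})$ zero. The limits for $\Delta$ have standard deviation $s^2+1$, so $\Delta^\circ(\hat h)\sim L/4$. ■

In (iii), every choice obtained by randomizing the trace term agrees with $\hat h$, yet the regret is arbitrarily large. So the functions $r_{jk}$ cannot be omitted from (1.5) for general families, whatever scale is used.

## 5. Size of the bound for spectral smoothers and projections

In this section $\varepsilon\sim\mathcal N(0,\sigma^2I)$ and $U=I$. We assume one of the following.

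- **(S)** The $A_h$ are symmetric, commute, and have eigenvalues in $[0,1]$.
- **(P)** The $A_h$ are orthogonal projections.

Let $w$ be an independent copy of $\varepsilon$, and put

$$\xi(h)=\langle w,A_hy\rangle,\qquad\omega(s)=E\,D_M(s\xi).$$

The function $\omega$ is a localized Gaussian width of the set of fitted vectors $\{A_hy\}$. It measures the error that would arise if the fits were compared on an independent replicate of the data.

We use the Sudakov–Fernique inequality with a drift (Vitale 2000). It states that, of two Gaussian processes with the same mean function, the one with smaller increment variances has the smaller expected supremum.

**Theorem 5.1.** *Under (S) or (P), for every $m$ and every $s\ge1$,*

$$\omega(s)\le E\delta_{3s},\qquad E\delta_s\le2\omega(16s),\qquad E\hat\delta_s\le(B^2+1)\,\omega(64s).$$

*Proof:* Write $X\prec t$ if $E\,D_M(sX)\le\omega(ts)$ for all $s>0$. By convexity and evenness, $X_i\prec t_i$ implies $\sum c_iX_i\prec\sum|c_i|t_i$.

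For a family of symmetric matrices $Q_h$, put

$$\xi_Q=\langle w,Q_hy\rangle,\qquad\ell_Q(z)=\langle z,Q_hm\rangle,\qquad q_Q(z)=\langle z,Q_hz\rangle-\sigma^2\mathrm{tr}\,Q_h.$$

With $z_\pm=(w\pm\varepsilon)/\sqrt2$,

$$E(\xi_Q\mid w)=\ell_Q(w),\qquad E(\xi_Q\mid z_+)=\ell_Q(z_+)/\sqrt2+q_Q(z_+)/2.$$

Average the second identity over the sign of $z_+$ and apply Jensen's inequality. This shows that $\xi_Q\prec t$ implies $\ell_Q(\varepsilon)\prec t$ and $q_Q(\varepsilon)\prec2t$.

Since $e=2\ell_A+2q_A$, we get $e\prec6$. Next take $Q_h=2A_h-A_h^2$, so that $r=-2\ell_Q-q_Q$ up to a constant. Under (S) or (P),

$$\|(Q_h-Q_g)y\|\le2\|(A_h-A_g)y\|.$$

The Sudakov–Fernique inequality, applied given $y$, yields $\xi_Q\prec2$. Hence $r\prec8$. By Lemma 3.1, $e_{jk}\prec32$ and $r_{jk}\prec32$.

By (2.2), $D_{\mathrm{CL}}(sx)\le\frac12D_M(2sx)+D_M(2r)$. Bounding the maximum of the first term by a sum gives the two upper bounds.

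For the lower bound, observe that

$$\xi=\tfrac14[e(m,w)-e(m,-w)]+\tfrac14[q_e(z_+)-q_e(z_-)],$$

with $q_e$ as in Lemma 3.1. This is a combination of copies of $e$ whose absolute coefficients sum to one. Hence $\omega(2s)\le E\,D_M(2se)$.

Let $x'\in\{se,sr\}$ maximize $D_M(2x')$. Inequality (2.1) with $\gamma=2$ and $x=0$ gives $2\delta_{3s}\ge D_M(2se)$. Finally, $\omega(2s)\ge2\omega(s)$ by convexity. ■

Following Kneip (1994), call a family of type (S) *ordered* if any two members are comparable in the positive semidefinite order. Put $d^2(h)=E\|(A_h-A_{h_0})y\|^2$.

**Theorem 5.2.** *Let the family be ordered. Suppose that $d^2\le\kappa M^\circ+v$ on $H$, with $\kappa>0$ and $v\ge0$. Then*

$$E\hat\delta_4+E\max_{h\in\hat H}\big[\Delta^\circ(h)+M^\circ(h)\big]\le CB^2\big(\kappa\sigma^2+\sigma\sqrt v\big).\tag{5.1}$$

*In particular:*

*(i) For every $m$, the left side is at most $CB^2\big(\sigma^2+\sigma\sqrt{M(h_0)}\big)$.*

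*(ii) Let $A_h=(I+h\Omega)^{-1}$ for $h\in[0,\infty]$, with $\Omega$ positive semidefinite. Suppose that $0<h_0<\infty$ and that, for some $c\in(0,1]$,*

$$M^\circ(h)\ge c\,M(h_0)\min\{1,\log^2(h/h_0)\}\quad\text{for all }h.$$

*Then the left side is at most $CB^2\sigma^2/c$.*

*Proof:* Let $Z(t)=\sup\{|\xi(h)-\xi(h_0)|:d^2(h)\le t\}$ and $V(h)=\|(A_h-A_{h_0})y\|^2$. If $A_{h_0}\le A_g\le A_h$, a coordinatewise comparison in the common eigenbasis gives

$$\|(A_h-A_g)y\|^2\le V(h)-V(g).$$

Given $y$, the increments of $\xi$ on this side of $h_0$ are thus dominated by those of a Brownian motion at time $\sigma^2V(h)$.

Among the matrices on this side with $d^2\le t$ there is a largest one, by compactness. Let $V_t$ be the corresponding value of $V$. The Sudakov–Fernique inequality and Gaussian concentration bound the conditional fourth moment of the supremum by $C\sigma^4V_t^2$. Since $V_t$ is a squared Gaussian norm, $EV_t^2\le3(EV_t)^2\le3t^2$. The other side of $h_0$ is treated in the same way. So

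$$EZ(t)^4\le C\sigma^4t^2.$$

Put $t_0=\kappa s^2\sigma^2+s\sigma\sqrt v$ and $Z_i=sZ(2^i\kappa t_0+v)$. Then $EZ_i^4\le C4^it_0^4$. Split $H$ into the set $\{M^\circ\le t_0\}$ and the sets $\{2^{i-1}t_0<M^\circ\le2^it_0\}$. We obtain

$$\tfrac12\omega(s)\le EZ_0+\sum_{i\ge1}E(Z_i-2^{i-1}t_0)_+\le Ct_0+\sum_{i\ge1}\frac{EZ_i^4}{(2^{i-1}t_0)^3}\le Ct_0.$$

By (1.4), both $\Delta^\circ$ and $M^\circ$ are at most $2\hat\delta_4+\delta_1$ on $\hat H$. Theorem 5.1 now gives (5.1).

For (i), note that $d^2\le2M+2M(h_0)=2M^\circ+4M(h_0)$.

For (ii), the same inequality gives $d^2\le(C/c)M^\circ$ when $|\log(h/h_0)|>1$. Otherwise, the eigenvalues $a_i(h)$ of $A_h$ satisfy

$$\begin{aligned}
|a_i(h)-a_i(h_0)|&=|1-h/h_0|\,a_i(h)\,(1-a_i(h_0))\\
&\le C|\log(h/h_0)|\,a_i(h_0)\,(1-a_i(h_0)).
\end{aligned}$$

Hence $d^2(h)\le C\log^2(h/h_0)\,M(h_0)$. We may therefore take $\kappa=C/c$ and $v=0$. ■

Losses here are not divided by $n$. So (ii) corresponds to the order $1/n$ of the classical asymptotic regret, under a condition on the risk curve alone.

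The order in (i) cannot be improved in general by any selector. Take the projections on the first $j$ coordinates, $0\le j\le n$. Draw $m_1,\dots,m_k$ independently from $\mathcal N(0,\sigma^2)$ and set the other coordinates to zero, so that $M(h_0)\le k\sigma^2$. The difference $\Delta(j)-\Delta(0)=\sum_{i\le j}(\varepsilon_i^2-m_i^2)$ has nonnegative conditional mean given $y$. The average regret of any selector is therefore at least $E(\Delta(0)-\Delta(k))_+$, which is of order $\sigma^2\sqrt k$.

When the mean has a rough component, a single function bounds the regret of every selector from below and our bound from above. Let $m\sim\mathcal N(m_0,\tau^2I)$ be independent of $\varepsilon$, with $m_0$ arbitrary and $\tau>0$. Put

$$\bar\Delta(h)=\|A_hy-E(m\mid y)\|^2,\qquad\bar\omega(s)=E\,D_{\bar\Delta}(s\xi),\qquad s_0=\frac{2\tau}{\sqrt{\sigma^2+\tau^2}}.$$

**Theorem 5.3.** *Assume (S) or (P), and let expectations include the draw of $m$. The smallest expected regret among all selectors, even those that use $m_0$ and $\tau$, equals $\frac12\bar\omega(s_0)$. Moreover, for $s\ge1$,*

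$$E\Delta^\circ(\hat h)\le C\bar\omega(C),\qquad E\hat\delta_s\le CB^2\,\bar\omega(Cs).$$

*Proof:* We can write $m=E(m\mid y)+(s_0/2)w'$, where $w'\sim\mathcal N(0,\sigma^2I)$ is independent of $y$. Up to a constant, $\Delta=\bar\Delta-s_0\xi'$, where $\xi'(h)=\langle w',A_hy\rangle$. The best selector minimizes $\bar\Delta$. Its expected regret is

$$E[\min\bar\Delta-\min(\bar\Delta-s_0\xi')]=\tfrac12\bar\omega(s_0).$$

For fixed $m$, we have $\Delta=M+(r+e)$ up to a constant, and $r+e\prec14$. For $t\ge14$, inequality (2.1) with $\gamma=2$, $x=0$ and $x'=t\xi$ gives

$$\omega(2t)\le2E[D_\Delta(3t\xi)\mid m].$$

By (2.2),

$$D_\Delta(3t\xi)\le\tfrac12D_{\bar\Delta}(6t\xi)+D_{\bar\Delta}(2s_0\xi').$$

Averaging over $m$ gives $E\omega(2t)\le3\bar\omega(6t)$. The two upper bounds follow from Theorem 5.1 and $\Delta^\circ(\hat h)\le\delta_1$. ■

Suppose that $\bar\omega$ changes by a bounded factor when its argument is doubled. Then, for fixed $B$, $s\ge3$ and $\tau/\sigma$, the $C_L$ choice is optimal up to a constant, and $E\hat\delta_s$ is at most a constant multiple of its risk regret. This doubling property is an additional assumption.

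## 6. Two further uses of the argument

### 6.1. Unknown noise level

Let $\varepsilon=\sigma z$, where $z$ has a known centered law with identity covariance and $\sigma$ is unknown. Suppose that $Qm=0$ for a known positive semidefinite matrix $Q$ of trace one, as happens with replicated design points. Use $(y^TQy)I$ in place of $\Sigma$ in CL.

Then (1.2) holds after adding $2\sigma^2(z^TQz-1)\,\mathrm{tr}(UA_h)$ to $r$ and subtracting it from $e$. Each of the two errors has the form $\sigma\ell(m,z)+\sigma^2q(z)$. Here $\ell$ and $q$ are known, and $\ell$ is bilinear.

Let $\bar\sigma\ge0$ be any statistic, and let $z_j,z'_k$ be independent copies of $z$. In (1.5), use the simulated functions

$$\pm\bar\sigma\,\ell(y\pm\bar\sigma z'_k,\,z_j)+\bar\sigma^2q(z_j),$$

for both errors and all four choices of signs.

**Theorem 6.1.** *With these changes, Theorem 2.1 holds with probability at least $1-2/(B+1)-P(\bar\sigma<\sigma)$.*

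*Proof:* Let $\psi_t(\mu,z)$ be the maximum of $D_M\big(\gamma[\pm t\,\ell(\mu,z)+t^2q(z)]\big)$ over the two errors and the two signs. It is convex in $\mu$. As a function of the coefficients of $\ell$ and $q$, this maximum is convex and even in each. Hence $\psi_t$ is nondecreasing in $t\ge0$.

Follow the proof of Lemma 2.2 with $\psi_\sigma$. If $g^Tz\ge g^Tz'_k$ and $\bar\sigma\ge\sigma$, then one of the pilots $\mu=y\pm\bar\sigma z'_k$ satisfies $g^T(\mu-m)\ge0$. With the stated probability, therefore,

$$\psi_\sigma(m,z)\le\psi_\sigma(m,z_J)\le\psi_\sigma(\mu,z_J)\le\psi_{\bar\sigma}(\mu,z_J).$$

The rest of the proof of Theorem 2.1 is unchanged. ■

### 6.2. Differentiable families

The enlarged scale is needed only to localize the optimum. A second round of simulation can then be run at scale one, in the spirit of Zrnic and Fithian (2024).

Return to the setting of Section 1.1. Assume that $H\subset\mathbb R^p$ and that $h\mapsto A_h$ is continuously differentiable on a neighborhood of $H$. Let $|\cdot|$ be a norm on $\mathbb R^p$. Let $\tilde e_{jk}$, $1\le j,k\le B'$, be defined like $e_{jk}$ from fresh simulated vectors. Put $\hat H_+=\{h:\mathrm{CL}^\circ(h)\le5\hat\delta_4\}$.

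**Theorem 6.2.** *With probability at least $1-2/(B+1)-2/(B'+1)$, the parameter $\hat h_0$ lies in $\hat H_+$ and, if it is interior to $H$, satisfies*

$$|\nabla\mathrm{CL}(\hat h_0)|\le\max_{j,k}\,\max_{h\in\hat H_+}|\nabla\tilde e_{jk}(h)|.$$

*Proof:* Take $\psi$ as in (2.3) with $\gamma=3$. Put $q=\max_j\psi(m,w_j)$ and $H_0=\{M^\circ\le2q\}$. On the event of Lemma 2.2, for $x=e$ and $x=r$,

$$3|x(h)-x(g)|\le M^\circ(h)+M^\circ(g)+q.\tag{6.1}$$

Since $\Delta(\hat h_0)\le\Delta(h_0)$, this gives $M^\circ(\hat h_0)\le\frac23(M^\circ(\hat h_0)+q)$. So $\hat h_0\in H_0$.

For $h\in H_0$, inequality (6.1) with $x=r$ and $g=\hat h$ gives $\mathrm{CL}^\circ(h)\le3q$. Inequality (2.1) with $x=0$ gives $3\hat\delta_4\ge4q-2q$. Hence $H_0\subset\hat H_+$.

The set $H_0$ depends only on $w_1,\dots,w_B$. Conditionally on these vectors, apply Lemma 2.2 to $\max_{H_0}|\nabla e(\mu,z)|$ and the fresh simulations. To conclude, note that $\nabla\mathrm{CL}=-\nabla e$ at an interior minimizer of $\Delta$. ■

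## 7. Discussion and further remarks

**Remark 7.1.** *Limitations.* The smoothers must be linear, and the error law must be known at least up to scale. The results on size concern Gaussian errors and the $C_L$ criterion. For another selector, such as GCV, Theorem 2.1 adds the observable term $2\,\mathrm{CL}^\circ$. Theorem 3.2 compares $\hat\delta_s$ with the error of the criterion. At a particular mean the regret can be much smaller than this error, for instance when all the fits have the same loss.

**Remark 7.2.** *Conservativeness.* The guarantees are lower bounds on coverage. Where Girard's asymptotic approximation is accurate, his intervals should be shorter, and Theorem 6.2 is meant to reduce the difference. The threshold and constant of Section 4 are sharp in the sense of Theorem 4.3. We do not claim this for the scale $\lambda+2$ or for the constants of Sections 3 and 5. No simulation study is reported here.

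**Remark 7.3.** *Computational cost.* The bound (1.5) requires $4B^2$ perturbed minimizations. By linearity, each smoother has to be applied only to $y$ and to the $2B$ simulated vectors, in addition to the evaluation of two traces. The number $B$ depends only on the confidence level. The minimizations must be global, although certified lower bounds on the perturbed minima preserve validity.

## Résumé

Nous construisons, par minimisation répétée de critères randomisés, une bande de confiance simultanée pour l'excès de perte d'une famille compacte de lisseurs linéaires. Elle est valable à taille d'échantillon finie, pour toute moyenne et toute loi d'erreur connue, centrée et de covariance finie. Dans le cas gaussien, nous obtenons une borne réciproque pour les lisseurs symétriques. Nous déterminons aussi, dans une classe à deux paramètres, le seuil exact de randomisation qui permet de majorer le regret moyen.
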